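# A Sharp Jump-Detection Boundary for Convex Trends in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

We study jump detection when the continuous part of the regression function is known only to be convex, with no bound on its slope or curvature. The design is equally spaced and the errors are Gaussian with known variance. We give an algorithm whose false-alarm probability is controlled for every convex trend. It detects a single jump away from the ends once the distance from the mean vector to the convex cone, in noise units, exceeds $\sqrt{2\log N}$ by an arbitrarily small fixed factor and an additive constant. Here $N$ is one plus the number of dyadic intervals on which the trend bends visibly, and it need not be known. As $N\to\infty$, the constant 2 is the best possible over the trends whose count is at most $N$. For Lipschitz convex trends the smallest detectable jump has exact order $n^{-1/3}$, whereas every scan of linear convexity contrasts with fixed thresholds needs at least $(\log n/n)^{1/3}$.

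KEY WORDS: Convex regression; Detection boundary; Jump-detection algorithm; Multiscale test; Threshold value.

## 1. INTRODUCTION

A cost curve may be convex apart from a charge that begins at an unknown output. A decay curve may be convex apart from a recalibration of the instrument. In such cases the shape of the trend is often easier to defend than a bound on its derivatives. We consider the model

$$Y_i=f_i+\varepsilon_i,\qquad f_i=g_i+d\,\mathbf 1(i>\tau),\qquad i=1,\dots,n, \tag{1.1}$$

where the errors are iid $N(0,\sigma^2)$ with $\sigma$ known. The convex sequence $g$, the jump position $\tau$, and the jump magnitude $d$ are unknown. A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ for every convex $f$.

**Example 1.1: A Difference Operator That Ignores Convex Trends.** Qiu and Yandell (1998) wished to detect jumps without a prior bound on the slope of the trend. They computed least squares slopes $\hat\beta^{(i)}$ on windows of $2l+1$ points and formed the differences $a=\hat\beta^{(i)}-\hat\beta^{(i-l)}$ and $b=\hat\beta^{(i)}-\hat\beta^{(i+l)}$. In their Remark 2.3 they mentioned the combination

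$$\Delta_*^{(i)}=\frac{|b|\,a+|a|\,b}{|a|+|b|},$$

which is also the slope limiter of van Leer (1974). Now $\hat\beta^{(i)}$ is a positive multiple of $\sum_{j=1}^l j(Y_{i+j}-Y_{i-j})$, so it is nondecreasing in $i$ when the data are convex. Then $a\ge0\ge b$, and $\Delta_*^{(i)}=0$ (reading $0/0$ as 0). Without noise, this operator removes every convex trend exactly, however sharp its corners.

The example suggests a question. If convexity is all that we know, how small a jump can be detected, and what does it cost not to know its position?

Most jump detectors assume a smooth trend (Müller 1992; Loader 1996). The multiscale method of Wu and Zhou (2019) allows dependent errors and reaches magnitudes of order $n^{-1/3}$ up to a logarithmic factor. For a constant trend, Verzelen, Fromont, Lerasle, and Reynaud-Bouret (2023) measured a jump by its distance to the null hypothesis, which they called its energy, and found the sharp threshold. We borrow that notion. Liao and Meyer (2017) estimated change points with shape-restricted splines.

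The closest methods valid under convexity alone are the multiple tests of Dümbgen and Spokoiny (2001) and Baraud, Huet, and Laurent (2005). They scan contrasts over many windows, and their thresholds grow with the number of windows.

We show that this is the wrong number to pay for. A jump that is visible only in a short window must lie next to curvature, and that curvature is visible in longer windows. The search can therefore be confined to places where the trend bends. This replaces the number of windows by the number of visible bends, and it leads to a sharp constant. To our knowledge, neither this boundary nor the resulting separation from fixed-threshold scans has been obtained before.

Section 2 presents the algorithm, and Section 3 shows that its constant is optimal. Section 4 treats three kinds of trend. Section 5 makes the comparison with scans, and Section 6 contains some remarks. The proofs are in the Appendixes.

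## 2. JUMP DETECTION ON A CONVEX TREND

### 2.1 The Energy of a Jump and the Bends of a Trend

Write $Df_j=f_{j-1}-2f_j+f_{j+1}$, and let $\mathcal C$ be the cone of sequences with $Df_j\ge0$ for $2\le j\le n-1$. Norms are Euclidean. The curvature of the trend on a set $B$ is $\mu(B)=\sum Dg_j$, summed over $j\in B\cap\{2,\dots,n-1\}$.

On a grid, the decomposition (1.1) is not unique. Suppose that $f\notin\mathcal C$ and $d>0$. The only negative second difference of $f$ is then $Df_{\tau+1}=Dg_{\tau+1}-d$. Adding $Dg_{\tau+1}\mathbf 1(i>\tau)$ to $g$ and subtracting $Dg_{\tau+1}$ from $d$ leaves $f$ unchanged and $g$ convex. It merely moves the curvature at $\tau+1$ to $\tau$. The case $d<0$ is symmetric. We may therefore assume that

$$\min_j Df_j=-|d|<0,$$

and we then call (1.1) *reduced*. Define the *energy* and the *width* of the jump by

$$\mathcal E=\operatorname{dist}(f,\mathcal C)/\sigma,\qquad h=\sigma^2\mathcal E^2/d^2 .$$

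By the Neyman–Pearson lemma, every level-$\alpha$ test has power at $f$ at most

$$\Phi\{\mathcal E+\Phi^{-1}(\alpha)\}. \tag{2.1}$$

Fix $0<\delta\le1/4$. Let $\mathcal J$ consist of the dyadic intervals $J=\{a2^k+1,\dots,(a+1)2^k\}$ that meet $[\delta n,(1-\delta)n]$ and have length $|J|\le n$. The *window* $W_J$ is the union of $J$ and its two neighbors of equal length, intersected with $\{1,\dots,n\}$. Call $J$ *long* if $|J|>\delta n/2$ and *short* otherwise. Both neighbors of a short interval lie in $\{1,\dots,n\}$.

We say that $J\in\mathcal J$ is *bent* if $|J|^{3/2}\mu(W_J)\ge\sigma$. Put

$$N(g)=1+\#\{J\text{ bent}\},\qquad N(g,h)=1+\sum_{J\text{ bent}}\min\{1,h/|J|\}^2 .$$

The second count discounts intervals much longer than the width of the jump. Clearly $N(g,h)\le N(g)\le 4n+1$.

### 2.2 The Algorithm

Fix $0<\eta\le1$. We first split the data by adding noise (Rasines and Young 2023; Leiner, Duan, Wasserman, and Ramdas 2025). With $Z$ an independent standard normal vector, let

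$$Y^{(1)}=Y+\sigma\eta^{-1/2}Z,\qquad Y^{(2)}=Y-\sigma\eta^{1/2}Z .$$

These vectors are independent and have mean $f$. Their noise variances are $\sigma_1^2=\sigma^2(1+1/\eta)$ and $\sigma_2^2=\sigma^2(1+\eta)$.

The first copy looks for bends. For a block $J$ of $L$ consecutive integers whose neighbors lie in $\{1,\dots,n\}$, set

$$S_J(y)=\sum_{i\in J}(y_{i-L}-2y_i+y_{i+L}),\qquad Q_J=\frac{S_J(Y^{(1)})}{\sigma_1\sqrt{6L}} .$$

The statistic $Q_J$ has variance 1.

The second copy looks for the jump. A *convexity contrast* on an interval $W$ is a vector $\psi=-DK$, where $K\ge0$ vanishes outside the interior points of $W$. We extend $K$ and $\psi$ by zero to all integers. Since $\langle f,\psi\rangle=-\sum_jK_jDf_j$, we have $\langle f,\psi\rangle\le0$ whenever $f$ is convex on $W$.

Let $V(\psi)=\sum_i|\psi_{i+1}-\psi_i|$. With $C_0$ the absolute constant in Lemma A.3, put $M=\max\{960,(C_0/\eta)^4\}$ and $R=12\sqrt{2M}$. The detection criterion is

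$$T_J=\sigma_2^{-1}\max\big\{\langle Y^{(2)},\psi\rangle:\ \psi\text{ a convexity contrast on }W_J,\ \|\psi\|\le1,\ V(\psi)\le R|J|^{-1/2}\big\}. \tag{2.2}$$

The bound on $V$ keeps the noise in $T_J$ bounded. We will see that it still admits the best contrast for any convex trend with a jump, provided that $|J|$ is comparable to $h$.

**The Convex-Trend Jump-Detection Algorithm**

1. Retain every long interval. Working toward shorter lengths, retain a short interval $J$ if its dyadic parent is retained and $Q_J>7$.
2. For each retained $J$, let $r_J$ be the number of retained intervals that are no longer than $J$.
3. Calculate the threshold value
$$z_J=4R+\Big[2\log\big\{(1+1/\eta)\,r_J^{1+\eta}/\alpha\big\}\Big]^{1/2}.$$
4. Flag $W_J$ if $J$ is retained and $T_J>z_J$. Report a jump if any window is flagged.

Coarse-to-fine search is an old device (see Blanchard and Geman 2005). Here it determines how the error probability is allocated.

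**Theorem 2.1.** Let $\alpha,\beta\in(0,1)$. There is a constant $C=C(\alpha,\beta,\delta,\eta)$ for which the following hold for every $n$.

(a) For any mean vector $f$, with probability at least $1-\alpha$ no window on which $f$ is convex is flagged. In particular, the algorithm has level $\alpha$.

(b) Suppose that (1.1) is reduced, $\delta n\le\tau\le(1-\delta)n$, and
$$\mathcal E\ge(1+\eta)^3\sqrt{2\log N(g,h)}+C. \tag{2.3}$$
Then, with probability at least $1-\beta$, some flagged window contains $\tau$ and $\tau+1$ and has at most $Ch$ points.

(The proof is in Appendix B.)

**Remark 2.1.** Part (a) covers a convex trend with any number of jumps. The largest number of disjoint flagged windows is then a lower $1-\alpha$ confidence bound for the number of jumps.

**Remark 2.2.** The test can be made nonrandomized by rejecting when the conditional probability of a flag, given $Y$, is at least $1/2$. By Markov's inequality, this at most doubles both error probabilities.

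## 3. THE DETECTION BOUNDARY

By (2.1), no test detects a jump of small energy. The next result shows that the term $\sqrt{2\log N}$ is also necessary. Let $\mathcal F_n(N,e)$ be the class of reduced models (1.1) with $\delta n\le\tau\le(1-\delta)n$, $N(g)\le N$, and $\mathcal E\ge e$.

**Theorem 3.1.** Fix $\gamma\in(0,1)$, and let $N_n\to\infty$ with $N_n\le n$.

(a) If $(1+\eta)^3<1+\gamma$, the power of the algorithm tends to 1 uniformly on $\mathcal F_n\big(N_n,(1+\gamma)\sqrt{2\log N_n}\big)$.

(b) For every sequence of level-$\alpha$ tests, randomized or not, the infimum of the power on $\mathcal F_n\big(N_n,(1-\gamma)\sqrt{2\log N_n}\big)$ is at most $\alpha+o(1)$.

Part (a) is immediate from Theorem 2.1. Part (b) is proved in Appendix C. The algorithm does not use $N_n$, so one procedure serves all of these classes. The count may grow arbitrarily slowly.

## 4. EXAMPLES

Throughout this section $\delta n\le\tau\le(1-\delta)n$, and "detected" means with probability at least $1-\beta$. We use one fact from Lemma A.1:

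$$\text{either}\quad 60h>\delta n\qquad\text{or}\qquad \mu([\tau-60h,\tau+60h])\ge\frac{|d|}{60h}. \tag{4.1}$$

### 4.1 A Linear Trend

No interval is bent, so $N(g)=1$. By (4.1), $h>\delta n/60$. A jump with $|d|\ge C\sigma n^{-1/2}$ is therefore detected. This is the parametric order, although the test is valid for all convex trends.

### 4.2 Bounded Curvature Near the Jump

Suppose that $Dg_j\le\kappa/n^2$ for $|j-\tau|\le\delta n$, with $\kappa$ and $\sigma$ fixed. Then (4.1) gives $h\ge cn\min\{\delta,(|d|/\kappa)^{1/2}\}$ for an absolute $c>0$. Since $N(g)\le4n+1$, a jump with $|d|\ge C\kappa^{1/5}(\sigma^2\log n/n)^{2/5}$ is detected for large $n$. The convex trend may be arbitrary elsewhere.

### 4.3 A Lipschitz Trend

Fix $\Lambda,\sigma>0$. Let $\mathcal L_n(a)$ contain the models (1.1) in which $\delta n\le\tau\le(1-\delta)n$, $g_i=G(i/n)$ for a convex $G$ with Lipschitz constant at most $\Lambda$, and

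$$|d|\ge a(\Lambda\sigma^2/n)^{1/3}.$$

**Theorem 4.1.** Let $\alpha+\beta<1$. There are constants $0<a_0<a_1$, depending only on $\alpha,\beta,\delta,\eta$, such that the following hold for all large $n$. The algorithm has power at least $1-\beta$ throughout $\mathcal L_n(a_1)$. No level-$\alpha$ test has that power throughout $\mathcal L_n(a_0)$.

(The proof is in Appendix C.)

The hard case is a jump placed at a corner of the trend. Cube-root rates caused by confusing a jump with a corner are familiar in two-piece linear regression (Chen 2021), and corners are also the hard case for pointwise convex estimation (Cai and Low 2015). The new feature is that an arbitrary Lipschitz convex trend and an unknown position together cost no logarithm. Such a trend has room for only a few large corners.

## 5. COMPARISON WITH THE SCAN-TYPE METHODS

Call a test with rejection function $\phi$ *monotone* if $\phi(y+c)\le\phi(y)$ for all $y$ and all $c\in\mathcal C$. Every test that compares convexity contrasts with fixed thresholds is monotone, whatever its filters, scales, and thresholds may be. This includes the known-variance forms of the convexity tests of Dümbgen and Spokoiny (2001) and Baraud et al. (2005). The likelihood ratio test based on $\operatorname{dist}(Y,\mathcal C)$, with a fixed critical value, is also monotone.

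**Theorem 5.1.** For every sequence of monotone level-$\alpha$ tests, the infimum of the power on $\mathcal L_n\big((\log n)^{1/3}\big)$ is at most $\alpha+o(1)$.

(The proof is in Appendix C.)

No retuning of such a scan can therefore reach the rate of Theorem 4.1. An optimal test must sometimes become more likely to reject convexity when a convex function is added to the data.

Chetverikov (2019) used data-driven critical values to test monotonicity, discarding windows on which the constraint is visibly slack. Theorem 5.1 does not cover critical values of that kind. Our selection works in the opposite direction: it follows visible curvature and discards short windows where the trend is flat.

## 6. CONCLUDING REMARKS

We have found the detection boundary for one interior jump on a convex trend in Gaussian noise, and an algorithm that attains it adaptively. Concave trends are handled by changing the sign of $Y$.

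The results have limits. The lower bound in Theorem 3.1 concerns classes of trends and is not asserted at each individual trend. The additive constants are large, and we have run no simulations. Step 1 takes $O(n)$ operations, but each retained window requires solving the convex program (2.2).

Questions left open include (a) unknown or non-Gaussian error distributions, (b) the boundary when there are many jumps, and (c) jumps in a derivative whose continuous part is convex.

## APPENDIX A: PROPERTIES OF THE CONTRASTS

Throughout this appendix, (1.1) is reduced.

**Lemma A.1.** (a) Let $J$ be a block of length $L$ whose two neighbors lie in $\{1,\dots,n\}$, and let $W$ be the union of the three blocks. Then
$$0\le S_J(g)\le L^2\mu(W),\qquad |S_J(f-g)|\le|d|\,L\,\mathbf 1(\tau\in W).$$
If $L$ is even and all points of $B$ are within $L/4$ of $J$, then $S_J(g)\ge L^2\mu(B)/8$.

(b) We have $h\ge1/6$. If $60h\le\min(\tau,n-\tau)$, then $\mu([\tau-60h,\tau+60h])\ge|d|/(60h)$.

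*Proof.* Summation by parts gives $S_J(g)=\sum_jb_jDg_j$ with $b_j=\sum_{i\in J}(L-|i-j|)_+$. These weights lie in $[0,L^2]$ and vanish outside $W$. If $j$ is within $L/4$ of $J$, at least $L/2$ terms of $b_j$ are at least $L/4$. The tail sums of the coefficients of $S_J$ lie in $[-L,L]$, and they vanish outside $W$. This proves (a).

For $c\in\mathcal C$ and the index $j$ with $Df_j=-|d|$, we have $|d|\le D(c-f)_j\le\sqrt6\,\|c-f\|$. Hence $h\ge1/6$, and $H=\lceil24h\rceil\le30h$.

Take $J=(\tau,\tau+H]$ if $d>0$, and $J=(\tau-H,\tau]$ if $d<0$. In both cases $S_J(f-g)=-|d|H$. For every $c\in\mathcal C$,
$$|d|H-H^2\mu(W)\le S_J(c-f)\le\sqrt{6H}\,\|c-f\| .$$
The infimum of the right side is $|d|\sqrt{6Hh}\le|d|H/2$. Thus $\mu(W)\ge|d|/(2H)\ge|d|/(60h)$, and $W\subset[\tau-60h,\tau+60h]$. ∎

For an interval $W$, let $\psi^W$ be the residual from projecting $f|_W$ onto the convex sequences on $W$. Write $\nabla K_j=K_{j+1}-K_j$.

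**Lemma A.2.** Suppose that $d>0$ and $W\supset\{\tau,\tau+1,\tau+2\}$. Then $\psi=\psi^W$ is a convexity contrast $-DK$ with $\langle f,\psi\rangle=\|\psi\|^2$. Its support lies in an interval $[u,v]\subset W$ with $u\le\tau$, and

(i) $V(\psi)\le6d$;

(ii) $\tau-u\le48\|\psi\|^2/d^2$;

(iii) $\nabla K_j\le(\tau-u+1)^{1/2}\|\psi\|$ for all $j$.

*Proof.* Let $\hat f$ be the projection. The Kuhn–Tucker conditions give $\psi=-DK$ with $K\ge0$ and $K_jD\hat f_j=0$. Hence $\langle f,\psi\rangle=\|\psi\|^2$, which is positive because $f$ is not convex on $W$.

Let $\{u+1,\dots,v-1\}$ be a maximal run on which $K>0$, and let $K^\circ$ be the restriction of $K$ to this run. On the run, $Df=D\psi$. Therefore
$$\sum_jK^\circ_jDf_j=-\langle DK^\circ,DK\rangle=-\|DK^\circ\|^2-K_{u-1}K_{u+1}-K_{v-1}K_{v+1}<0 .$$
So every run contains $\tau+1$, the only index at which $Df<0$. There is thus exactly one run, with $u\le\tau$ and $v\ge\tau+2$.

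On $[u,v]$ the projection is linear, so
$$\chi_i=\hat f_i-g_i=d\,\mathbf 1(i>\tau)-\psi_i$$
is concave there. Also $\chi_u=K_{u+1}>0$ and $\chi_v=d+K_{v-1}>d$. Hence $\chi>0$ on $[u,v]$.

(i) Since $\sum\psi_i=0$, we have $\sum_{i=u}^v\chi_i=d(v-\tau)\le d(v-u)$. By concavity this sum is at least $(v-u)\max\chi/2$, so $\max\chi\le2d$. Extended by zero, $\chi$ has total variation at most $4d$, and $d\,\mathbf 1(\tau<i\le v)$ has total variation $2d$.

(ii) Let $A=\tau-u$, and assume $A\ge1$. If $\chi_\tau\ge d/4$, concavity gives $|\psi_{u+k}|\ge dk/(4A)$ for $0\le k\le A$. Then $\|\psi\|^2\ge d^2A/48$.

If $\chi_\tau<d/4$, concavity gives $\chi_{\tau+k}\le\chi_\tau(1+k/A)<d/2$ for $1\le k\le\min(A,v-\tau)$. Since $\chi_v>d$, we must have $v-\tau>A$. So $\psi>d/2$ at $A$ points, and $\|\psi\|^2\ge d^2A/4$.

(iii) We have $\nabla K_j=-\sum_{i\le j}\psi_i$. On $[u,\tau]$ the residual is negative, so $\nabla K$ increases. On $(\tau,v]$ the residual is convex and ends with a negative value, so it is negative exactly on a final segment. There $\nabla K$ first decreases and then increases to $\nabla K_v=0$. Its maximum is therefore $\nabla K_\tau$, and the Cauchy–Schwarz inequality gives the bound. ∎

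**Lemma A.3.** There is an absolute constant $C_0$ with the following property. If $L\ge960h$ is an integer and $W\supset[\tau-L,\tau+L]\cap\{1,\dots,n\}$, then
$$\|\psi^W\|\ge\frac{\sigma\mathcal E}{1+C_0(h/L)^{1/4}} .$$

*Proof.* We take $d>0$; reversing the index order gives the other case. Apply Lemma A.2 on $\{1,\dots,n\}$ to obtain $\psi=-DK$ with $\|\psi\|^2=d^2h=\sigma^2\mathcal E^2$. Then $\tau-u\le48h\le L/2$. Since $h\ge1/6$, we also have
$$\nabla K_j\le m:=\sqrt{54h}\,\|\psi\|\quad\text{for all }j.$$

Choose weights $0\le\omega_j\le1$ that equal 1 for $j\le\tau+1$ and 0 for $j\ge\tau+L$, with $|\nabla\omega|\le C/L$ and $|D\omega|\le C/L^2$. Then $\tilde\psi=-D(\omega K)$ is a convexity contrast on $W$. Because $Df_j\ge0$ wherever $\omega_j<1$,
$$\langle f,\tilde\psi\rangle=-\sum_j\omega_jK_jDf_j\ge-\sum_jK_jDf_j=\|\psi\|^2 .$$

Next,
$$D(\omega K)_j=\omega_jDK_j+K_jD\omega_j+\nabla\omega_j\nabla K_j+\nabla\omega_{j-1}\nabla K_{j-1}.$$
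The range $u\le j\le\tau+L$ has at most $2L$ points. On this range $K_j\le2Lm$ and $|\nabla K_j|\le\sqrt{2L}\,\|\psi\|$. Moreover, since $K_u=0$ and $K\ge0$,
$$\sum_j|\nabla K_j|\le2\sum_j(\nabla K_j)_+\le4Lm .$$
It follows that
$$\|\tilde\psi\|\le\|\psi\|+\frac{Cm}{\sqrt L}+C\Big(\frac{m\|\psi\|}{\sqrt L}\Big)^{1/2}\le\{1+C_0(h/L)^{1/4}\}\|\psi\| .$$
Finally, $\|\psi^W\|\ge\langle f,\tilde\psi\rangle/\|\tilde\psi\|$, because $\tilde\psi$ is a convexity contrast on $W$. ∎

## APPENDIX B: PROOF OF THEOREM 2.1

**Part (a).** Suppose that $f$ is convex on $W_J$. Then $T_J\le\sup_\psi\langle\xi,\psi\rangle$, where $\xi=(Y^{(2)}-f)/\sigma_2$ and $\psi$ ranges over the set in (2.2).

By summation by parts, $\langle\xi,\psi\rangle$ is at most $V(\psi)$ times the largest absolute partial sum of $\xi$ on $W_J$. Doob's inequality bounds the mean of the supremum by $R|J|^{-1/2}\cdot2\sqrt{3|J|}\le4R$. The supremum is a 1-Lipschitz function of $\xi$, so Gaussian concentration (Boucheron, Lugosi, and Massart 2013, thm. 5.6) gives
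$$P(T_J>4R+x)\le e^{-x^2/2}.$$

Now condition on $Y^{(1)}$, which fixes the retained intervals and their thresholds. If these intervals are listed in order of increasing length, the $k$th has $r_J\ge k$. The probability of a false flag is therefore at most
$$\frac{\alpha}{1+1/\eta}\sum_{k\ge1}k^{-1-\eta}\le\alpha .$$

**Part (b).** Constants below depend only on $\alpha,\beta,\delta,\eta$. By (2.3), we may assume that $\mathcal E$ exceeds any such constant.

Let $L$ be the smallest power of 2 with $L\ge Mh$. If this exceeds $n$, take instead the largest power of 2 not exceeding $n$. In either case $L\le2Mh$. Let $J\in\mathcal J$ be the interval of length $L$ that contains $\tau$. In the second case, $J$ is long and $W_J=\{1,\dots,n\}$. The window $W_J$ contains $\tau$ and $\tau+1$ and has at most $6Mh$ points. We show that it is flagged.

*Step 1: $T_J$ is large.* By Lemma A.3, or trivially in the second case, the residual $\psi=\psi^{W_J}$ satisfies
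$$\|\psi\|\ge\sigma\mathcal E/(1+\eta)\ge|d|\sqrt h/2 .$$
Lemma A.2(i), with the index order reversed if $d<0$, gives $V(\psi)/\|\psi\|\le12/\sqrt h\le R/\sqrt L$. So $\psi/\|\psi\|$ is admissible in (2.2). Since $\langle f,\psi\rangle=\|\psi\|^2$, with probability at least $1-\beta/3$,
$$T_J\ge(1+\eta)^{-3/2}\mathcal E-C. \tag{B.1}$$

*Step 2: $J$ is retained.* There is nothing to prove if $J$ is long. Otherwise, let $J'\supseteq J$ be a short dyadic interval of length $L'=2^kL$. Then $60h\le L'/16\le\delta n$, and both parts of Lemma A.1 give
$$S_{J'}(f)\ge\frac{L'^2}{8}\cdot\frac{|d|}{60h}-|d|L'\ge|d|L' .$$
Hence $EQ_{J'}\ge(\sigma/\sigma_1)2^{k/2}\mathcal E$. The probability that $J$ is not retained is at most
$$\sum_{k\ge0}\Phi\{7-(\sigma/\sigma_1)2^{k/2}\mathcal E\}\le\beta/3 .$$

*Step 3: few intervals are retained.* Call $I\in\mathcal J$ *loud* if at least one of the following holds:

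- $I$ is long;
- $I$ is bent;
- $\tau\in W_I$ and $d^2|I|\ge\sigma^2$.

If $I$ is not loud, Lemma A.1(a) gives $EQ_I\le2/\sqrt6<1$.

For short intervals $I\subset I'$, bounding one coefficient vector in $\ell_1$ and the other in $\ell_\infty$ gives
$$|\operatorname{cov}(Q_I,Q_{I'})|\le\tfrac43(|I|/|I'|)^{1/2}.$$
The sum of the statistics along a chain of $k$ nested short dyadic intervals thus has variance at most $8k$. If none of them is loud, the probability that all $k$ statistics exceed 7 is at most $\exp\{-(6k)^2/(16k)\}\le8^{-k}$.

Assign each retained interval to the smallest loud interval $I$ that contains it. There are $2^k$ dyadic subintervals of $I$ of length $2^{-k}|I|$. Each is retained and assigned to $I$ with probability at most $8^{-k}$. The number $r$ of retained intervals of length at most $L$ therefore satisfies
$$Er\le\sum_{I\text{ loud}}\ \sum_{k\ge0:\,2^{-k}|I|\le L}4^{-k}\le\frac43\sum_{I\text{ loud}}\min\{1,L/|I|\}^2 .$$

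In the last sum, long intervals contribute at most $8/\delta$, and bent intervals at most $4M^2N(g,h)$. Intervals of the third kind number at most three of each length, and their lengths are at least $h/\mathcal E^2$. They contribute at most $3\log_2(2M\mathcal E^2)+4$. By Markov's inequality, with probability at least $1-\beta/3$,
$$r\le C\,N(g,h)\log\mathcal E. \tag{B.2}$$

*Step 4: conclusion.* With probability at least $1-\beta$, the interval $J$ is retained and both (B.1) and (B.2) hold. Then $r_J=r$ and
$$z_J\le(1+\eta)^{1/2}\sqrt{2\log N(g,h)}+C+C\sqrt{\log\log\mathcal E}.$$
Thus $T_J>z_J$ whenever
$$\mathcal E\ge(1+\eta)^2\sqrt{2\log N(g,h)}+C+C\sqrt{\log\log\mathcal E}.$$
For large $\mathcal E$ the last term is at most $\eta\mathcal E/(1+\eta)$. Condition (2.3), with a large enough constant, is therefore sufficient. ∎

## APPENDIX C: PROOFS OF THEOREMS 3.1, 4.1, AND 5.1

The following fact is standard (see Dümbgen and Spokoiny 2001).

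**Lemma C.1.** Fix $s\in(0,1)$. Let $x_1,\dots,x_p$ be orthogonal vectors with a common norm satisfying $\|x_k\|^2\le2(1-s)\sigma^2\log p$. If a test rejects with probability at most $\alpha$ at the mean $c$, then its smallest power among the means $c+x_k$ is at most $\alpha+o(1)$ as $p\to\infty$.

*Proof.* Under $c$, the $p$ likelihood ratios are iid with mean 1. Their $(1+s)$th moments are at most $p^{s(1-s^2)}$. By the inequality of von Bahr and Esseen (1965), their average $\bar\ell$ satisfies $E|\bar\ell-1|^{1+s}\le Cp^{-s^3}\to0$. The average power is at most $\alpha+E|\bar\ell-1|$. ∎

### C.1 Proof of Theorem 3.1(b)

Write $N=N_n$, and put
$$p=\lfloor N/\log N\rfloor,\qquad l=\lfloor n/(20p)\rfloor,\qquad w=\lceil\gamma l\rceil .$$
For large $n$ we have $1\le w\le l$. Place $p$ disjoint cells of $5l$ consecutive points inside $[n/4,3n/4]$. Number the points of each cell $0,\dots,5l-1$.

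*The contrast.* The least squares line through $\mathbf 1(i>l)$, $1\le i\le3l$, is
$$\lambda_i=\frac23+\frac{4l}{9l^2-1}\Big(i-\frac{3l+1}2\Big).$$
Its slope is at most $1/(2l)$. Also $\lambda_1=2/\{3(3l+1)\}>0$ and $1<\lambda_{3l}<4/3$. The residual $\rho_i=\mathbf 1(i>l)-\lambda_i$ satisfies
$$\|\rho\|^2=\frac{2l}3-\frac{4l^3}{9l^2-1}\ge\frac l6 .$$

This residual is orthogonal to lines. It is positive on some interval $(l,l']$ and nonpositive elsewhere. Subtracting from a convex $c$ the line that agrees with it at $l$ and $l'$ shows that $\langle c,\rho\rangle\le0$.

Extend $\rho$ to a vector $\varphi$ that returns linearly to 0 between $3l$ and $3l+w$ and vanishes outside $[1,3l+w)$. Then
$$\|\varphi\|^2\le\|\rho\|^2+(w-1)/9\le(1+\gamma)\|\rho\|^2 .$$
The second differences of $\varphi-\mathbf 1(i>l)$ vanish except at $0$, $1$, $3l$, and $3l+w$. All have absolute value at most $1/w$, and the one at $3l$ is positive.

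*The hypotheses.* Choose $d>0$ so that $d\|\rho\|=\sigma(1-\gamma)\sqrt{2\log N}$. Let $g^{(0)}$ have second difference $d/w$ at the points $0$, $1$, and $3l+w$ of every cell, and 0 elsewhere. Let $f^{(k)}=g^{(0)}+d\varphi^{(k)}$, where $\varphi^{(k)}$ is $\varphi$ placed in cell $k$.

Then $f^{(k)}$ is a reduced model (1.1), with a jump $d$ after point $l$ of cell $k$. Its trend $g^{(k)}$ has at most $3p+1$ nonzero second differences, all in $(0,2d/w]$.

Since $g^{(0)}$ is linear on the points $1,\dots,3l$ of each cell,
$$\operatorname{dist}(f^{(k)},\mathcal C)\ge\langle f^{(k)},\rho\rangle/\|\rho\|=d\|\rho\| ,$$
where $\rho$ is placed in cell $k$. So the energy is at least $(1-\gamma)\sqrt{2\log N}$.

*The number of bends.* At most $4n/l=O(p)$ members of $\mathcal J$ have length at least $l$. If $|J|<l$, then $W_J$ meets at most two cells, and
$$\mu(W_J)\le14d/w\le C_\gamma\,\sigma\, l^{-3/2}\sqrt{\log N}.$$
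Such a $J$ can be bent only if $|J|\ge c_\gamma l(\log N)^{-1/3}$. This leaves $O(\log\log N)$ lengths, with at most $3(3p+1)$ bent intervals of each length. Hence $N(g^{(k)})=O(p\log\log N)=o(N)$. For large $n$, every $f^{(k)}$ belongs to the class in the theorem.

The vectors $d\varphi^{(k)}$ have disjoint supports and a common squared norm of at most
$$2(1+\gamma)(1-\gamma)^2\sigma^2\log N\le2(1-\gamma)\sigma^2\log N .$$
Since $\log p\sim\log N$, Lemma C.1 applies with $c=g^{(0)}$ and $s=\gamma/2$. ∎

### C.2 Proof of Theorem 4.1

*Upper bound.* Let $a\ge2$. The total curvature of $g$ is at most $2\Lambda/n$. Passing to the reduced form preserves this bound and lowers $|d|$ by at most $2\Lambda/n$. For large $n$, the reduced magnitude therefore satisfies $|d|^3\ge(a/2)^3\Lambda\sigma^2/n$.

By (4.1), $h\ge\min\{\delta n/60,\ n|d|/(120\Lambda)\}$. For large $n$ this gives $\mathcal E^2=d^2h/\sigma^2\ge a^3/960$.

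Each point lies in the windows of at most three intervals of a given length $\ell$. Thus at most $6\Lambda\ell^{3/2}/(n\sigma)$ intervals of that length are bent. Summing over dyadic $\ell$,
$$N(g,h)\le1+\frac{C\Lambda h^{3/2}}{n\sigma}=1+\frac{C\Lambda\sigma^2}{n|d|^3}\,\mathcal E^3\le1+C\mathcal E^3 ,$$
with $C$ absolute. Condition (2.3) now holds once $\mathcal E$ exceeds a constant. This is ensured by taking $a=a_1$ large.

*Lower bound.* Take $d=a(\Lambda\sigma^2/n)^{1/3}$ and $\tau\in[n/4,3n/4]$, and put
$$f_i=\frac{\Lambda|i-\tau|}n+d\,\mathbf 1(i>\tau),\qquad c_i=\max\Big\{\frac{\Lambda(\tau-i)}n,\ \frac{\Lambda(i-\tau)}n+d\Big\}.$$
Then $f\in\mathcal L_n(a)$ and $c\in\mathcal C$. Their difference is
$$x_i=f_i-c_i=-\{d-2\Lambda(\tau-i)/n\}_+\,\mathbf 1(i\le\tau).$$
It is supported on at most $1+nd/(2\Lambda)$ consecutive points, so
$$\|x\|^2/\sigma^2\le d^2/\sigma^2+a^3/2. \tag{C.1}$$
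For fixed $a$ this gives $\mathcal E^2\le a^3/2+o(1)$. By (2.1), the power is below $1-\beta$ when $a=a_0$ is small enough and $n$ is large. ∎

### C.3 Proof of Theorem 5.1

Use the last construction with $a^3=\log n$. A monotone test has no more power at $f=c+x$ than at $x$, and it rejects with probability at most $\alpha$ at the convex mean 0.

By varying $\tau$ in $[n/4,3n/4]$, we obtain $p\asymp(n/\log n)^{1/3}$ translates of $x$ with disjoint supports. By (C.1), their common squared norm is at most $\sigma^2\{\tfrac12\log n+o(1)\}$, whereas $2\log p\sim\tfrac23\log n$. Lemma C.1, applied at the mean 0 with $s=1/5$, completes the proof. ∎
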